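# Spatial Factor Models with Too Few Factors: Posterior Limits and Divergent Imputation for Misaligned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial factor models describe $q$ dependent outcomes through $K<q$ latent processes, and a principal use is to impute outcomes that are missing over part of the study region. In practice $K$ is often smaller than the rank of the underlying process. We determine what such models do under infill asymptotics, with independent Gaussian measurement errors and regional misalignment. To first order the posterior forgets its spatial prior. It selects the rank-$K$ surface that minimizes a weighted geometric mean of the outcomes' mean squared prediction errors. Our main result shows that imputation then has unbounded risk. Suppose that one region records all outcomes, and another records at least $K$ but fewer than the true rank. For true loadings in general position, the imputation error exceeds $r$ with limiting probability at least $c/r$, however weak the omitted factors are. For exponential covariances in the plane, the mean squared error from $n$ sites grows at least as fast as $n^{\gamma}$ for every $\gamma<1/8$. We also show that, with complete data, credible intervals for the latent process lose all coverage, and that under a strong signal the standard block update sampler has $\binom qK$ traps with exponential escape times.

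## I. Introduction

Environmental surveys often measure several variables without measuring each of them everywhere. A satellite product may report a vegetation index over a whole scene and evapotranspiration over only part of it. The usual case for a joint model is that the recorded variables inform the missing ones, so that imputation should improve as data accumulate.

The most common joint model is the linear model of coregionalization (LMC), in which the outcomes are linear combinations of independent spatial processes. When the number $q$ of outcomes is large, one keeps only $K<q$ processes. This gives the spatial factor models of Wang and Wall (2003), Ren and Banerjee (2013) and Taylor-Rodriguez et al. (2019), and their counterparts in machine learning (Teh et al., 2005). Zhang and Banerjee (2020) developed a Bayesian LMC (BLMC) factor model and a block update sampler for misaligned data. They fitted two factors to ten variables at about a million sites, and concluded from simulations that the model recovers the latent process well even when $K$ is too small. Their consistency theorem, however, concerns a correctly specified separable model without misalignment. It does not say what a reduced-rank model estimates when the truth has higher rank, or whether its imputations can be trusted.

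Other theory leaves these questions open too. Fixed-domain results such as Bachoc et al. (2022) assume a nondegenerate spectral density, and the posterior rates of Li et al. (2024) assume a correct univariate model. The closest work is that of Li and Kontar (2022). They show that a multi-output Gaussian process needs enough latent functions to be able to reduce to separate fits, and they illustrate the loss of accuracy when it has too few. They give neither a limit nor a risk bound for the deficient model. Chen et al. (2026) bound the gain from cokriging under correct specification, and find experimentally that misspecification can reverse it. Stein (2014) studies the failures of low rank across space, whereas our concern is low rank across outcomes. Zhang (2025) addresses slow mixing caused by nonidentifiability of the factors.

This article makes three contributions:

(i) We identify the infill limit of the posterior for an arbitrary bounded true surface. The prior on the factors needs only a small-ball condition and a moment bound.

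(ii) We prove that the risk of imputation across a regional gap tends to infinity, at a polynomial rate for Matérn factors. The joint model becomes worse than predicting zero, by an unbounded factor.

(iii) We exhibit one metastable state of the block update sampler for every set of $K$ outcomes. These states differ in identifiable parameters.

Several ingredients are classical. Concentration at Kullback–Leibler minimizers goes back to Berk (1966); see Kleijn and van der Vaart (2006) for the nonparametric case. Our limit is a regularized form of factor analysis with fixed factor scores, whose likelihood Anderson and Rubin (1956) showed to be unbounded. Its heavy tails are related to the absence of moments in orthogonal regression (Anderson, 1976) and to the nonattainment of low-rank approximations with missing entries (Gillis and Glineur, 2011). Our basic inequality adapts the information projection argument of Li (1999) and the use of tempered likelihoods under misspecification (Grünwald and van Ommen, 2017).

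Section II describes the model, and Section III states the results. Section IV gives an example and returns to the experiments of Zhang and Banerjee. Section V discusses the limitations. Proofs are in the Appendix.

## II. Multivariate spatial processes of reduced rank

### II.1. Spatially misaligned data

Let $D=[0,1]^d$ be partitioned into finitely many regions $D_P$, indexed by nonempty sets $P\subseteq\{1,\dots,q\}$. On $D_P$, exactly the outcomes in $P$ are recorded. Write $P(s)$ for the set recorded at $s$. A subscript $P$ on a vector or subspace denotes its projection onto these coordinates. *Complete data* means that there is one region and it records everything.

The sites $s_1,\dots,s_n$ are independent draws from a distribution $\mu$ with bounded density. Every region has positive probability, and $\pi_i=\mu\{s:i\in P(s)\}>0$ for each $i$. The data are

$$y_i(s_l)=m_{0i}(s_l)+\epsilon_{li},\qquad i\in P(s_l),\tag{II.1}$$

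where $m_0:D\to\mathbb R^q$ is bounded and measurable and the errors are independent $N(0,\tau_i^2)$ with $\tau_i>0$. Put $\Sigma_0=\operatorname{diag}(\tau_i^2)$. The explanatory variables $x:D\to\mathbb R^p$ are bounded, and linearly independent in $L^2(\mu)$ on each region. For a vector-valued $g$, let

$$\|g\|_n^2=\frac1n\sum_l|g(s_l)|^2,\qquad \|g\|_{n,i}^2=\frac1n\sum_{l:\,i\in P(s_l)}g_i(s_l)^2.$$

### II.2. The BLMC factor model

For $1\le K<q$, the fitted model is

$$y(s)=m(s)+\epsilon(s),\qquad m(s)=\beta^\top x(s)+\Lambda^\top f(s),\qquad \epsilon(s)\overset{iid}\sim N(0,\Sigma).\tag{II.2}$$

Here $\Lambda$ is $K\times q$ and $\Sigma=\operatorname{diag}(\sigma_i^2)$. This is the specification Zhang and Banerjee use when $K<q$. Let $F$ collect the values $f(s_l)$. We make the following assumption on the prior $\Pi$.

**(P)** The parameter $(\beta,\Lambda,\Sigma)$ is independent of $F$ and has a fixed, positive, continuous density. The mean $E_\Pi\|m\|_n$ is bounded by a polynomial in $n$. For almost every sequence of sites, every continuous $g:D\to\mathbb R^K$ and every $\varepsilon>0$,
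$$\Pi(\|f-g\|_n\le\varepsilon)\ge e^{-o(n)}.$$

The *conjugate prior* takes $\beta$ and $\Lambda$ to be Matrix-Normal given $\Sigma$, with column covariance $\Sigma$. The $\sigma_i^2$ are independent inverse-gamma variables with shape $a>1/2$. The *Matérn BLMC* model combines this with independent Matérn factors of fixed smoothness $\nu$ and any proper prior on their decay parameters. It satisfies (P), because a Matérn process has full support in $C(D)$.

The small-ball condition also passes to any approximation $\tilde\Pi$ of this prior with $\mathrm{KL}(\Pi\,\|\,\tilde\Pi)=o(n)$, since $-\log\tilde\Pi(B)\le\{\mathrm{KL}(\Pi\,\|\,\tilde\Pi)+\log2\}/\Pi(B)$.

### II.3. The block update sampler

With complete data and the conjugate prior, an iteration of Zhang and Banerjee's sampler has three steps. It draws $F$ from its full conditional, then draws $(\beta,\Lambda,\Sigma)$ jointly given $F$, and finally updates the decay parameters. Given $F$ and $y$, the $\sigma_i^2$ are independent inverse-gamma variables with shape $a+n/2$.

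## III. On omitted factors: Large-sample properties of posterior estimates

### III.1. The posterior limit

Let $\mathcal M_K$ be the set of surfaces $\beta^\top x+\Lambda^\top f$ with $f\in L^2(\mu)^K$. Define

$$r_i(m)=\frac1{\pi_i}\int_{\{i\in P(s)\}}(m_i-m_{0i})^2\,d\mu,\qquad J(m)=\sum_i\pi_i\log\Big\{1+\frac{r_i(m)}{\tau_i^2}\Big\},$$

and $J^*=\inf_{\mathcal M_K}J$. Minimizing $J$ amounts to minimizing a weighted geometric mean of the prediction errors $\tau_i^2+r_i(m)$. Twice the Kullback–Leibler divergence per site is

$$\ell(m,\Sigma)=\sum_i\pi_i\Big\{\log\frac{\sigma_i^2}{\tau_i^2}+\frac{\tau_i^2+r_i(m)}{\sigma_i^2}-1\Big\},\tag{III.1}$$

and $J(m)=\min_\Sigma\ell(m,\Sigma)$.

The factors can be eliminated site by site. Let $U$ be the row space of $\Lambda$ and let $\theta=(\beta,U,\Sigma)$. For $s\in D_P$, let $m_\theta(s)_P$ be the point of $(\beta^\top x(s)+U)_P$ nearest to $m_0(s)_P$ in the squared norm $\sum_{i\in P}z_i^2/\sigma_i^2$. Put $L(\theta)=\ell(m_\theta,\Sigma)$, so that $\inf L=J^*$. Finally, let $\theta^+$ be $\theta$ with each $\sigma_i$ replaced by $\sigma_i^+=\max(\sigma_i,\tau_i)$, and set

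$$G_n=\sum_i\frac{(\sigma_i^2-\tau_i^2)_+}{\sigma_i^4}\,\|m-m_{\theta^+}\|_{n,i}^2.$$

**Theorem III.1.** *Assume (P). For every bounded $m_0$ and every $\delta>0$, almost surely for all large $n$,*
$$\Pi\{L(\theta^+)+G_n>J^*+\delta\mid y\}\le e^{-n\delta/4}.$$

The function $L$ depends on $m_0$ only through the Gram matrices $\Gamma_P$ of $(x,m_{0,P})$ over the regions $D_P$. A statement holds *generically* if it holds whenever these matrices are positive definite, apart from a Lebesgue null set of values of $\Sigma_0$ and of the entries involving $m_0$.

**Theorem III.2.** *Assume (P). The following hold generically.*

*(a) All sequences minimizing $J$ over $\mathcal M_K$ converge in $L^2$, on the recorded entries, to the same limit $m^*$. Write $r_i^*=r_i(m^*)$.*

*(b) For every $i$ with $r_i^*>0$ and every $\varepsilon>0$, almost surely and exponentially fast,*
$$\Pi\{\|m-m^*\|_{n,i}+|\sigma_i^2-\tau_i^2-r_i^*|>\varepsilon\mid y\}\to0.$$

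*(c) With complete data, $r_i^*>0$ for every $i$. Consider the fraction of sites at which an equal-tailed credible interval of fixed level covers $m_{0i}(s_l)$. Almost surely, its limit superior is at most $\mu\{m_{0i}=m_i^*\}$.*

For a Matérn LMC of rank $q$ and almost every $\Sigma_0$, almost every realization is generic and the bound in (c) is zero (Remark S.3). Coverage of the latent process therefore vanishes for every outcome, even when $K=q-1$. Yet the fitted nugget converges to $\tau_i^2+r_i^*$, which is exactly the mean squared error of $m_i^*$ for a new response. Predictive variances are right on average while latent inference fails.

### III.2. Imputation across a gap

Now let $m_0=\beta_0^\top x+\omega_0$, where $\omega_0=\Lambda_0^\top f_0$ is independent of the sites and errors. The components of $f_0$ are independent Matérn processes of smoothness at least $\nu_0$. Let $K_0$ be the rank of $\Lambda_0$. We say that $\Lambda_0$ is in *general position* if any $K_0$ of its columns are linearly independent, which is automatic when $K_0=q$. With $\hat m$ the posterior mean, the imputation error $\mathcal E_n$ is defined by

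$$\mathcal E_n^2=\frac1n\sum_l\sum_{j\notin P(s_l)}\{\hat m_j(s_l)-m_{0j}(s_l)\}^2.$$

**Theorem III.3.** *Assume (P) and let $\Lambda_0$ be in general position. Suppose that some region records all $q$ outcomes and some region records a set $P$ with $K\le|P|<K_0$.*

*(a) There is $c>0$ such that $\liminf_n\Pr(\mathcal E_n>r)\ge c/r$ for every $r\ge1$. In particular, $E(\mathcal E_n)\to\infty$.*

*(b) Consider the Matérn BLMC model with $d\ge2$. Suppose that $x$ is Lipschitz on each region and that the $w$-neighborhood of each region's boundary has volume $O(w)$. Let*
$$\alpha_0=\min(\nu,\nu_0,\tfrac12),\qquad 0<\gamma<\frac{\alpha_0}{2\alpha_0+2\nu+d}.$$
*Then there is $c>0$ such that, for all large $n$,*
$$\Pr(\mathcal E_n>r)\ge c/r\quad(1\le r\le n^\gamma),\qquad E(\mathcal E_n^2)\ge c\,n^\gamma.$$

For exponential covariances in the plane, every $\gamma<1/8$ is allowed. By comparison, the zero predictor has bounded risk, and so does separate kriging with known parameters. The theorem places no lower bound on the strength of the omitted factors.

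### III.3. Metastability of the sampler

Let $\Omega$ be the second-moment matrix of the residual of $m_0$ after least squares regression on $x$ in $L^2(\mu)$.

**Theorem III.4.** *Assume complete data, the conjugate prior and (P). For every $\kappa\ge1$ there is $A_0=A_0(q,\kappa)$ with the following property. Suppose that the eigenvalues of $\Sigma_0^{-1/2}\Omega\Sigma_0^{-1/2}$ lie in $[A,\kappa A]$, where $A\ge A_0$. For each set $S$ of $K$ outcomes, let*
$$\mathcal C_S=\{\sigma_i^2<\sqrt A\,\tau_i^2\ \text{ for } i\in S,\quad \sigma_j^2>4\sqrt A\,\tau_j^2\ \text{ for } j\notin S\}.$$
*Then there is $c>0$ such that the following holds almost surely for all large $n$ and every $S$. The sampler started from the posterior conditioned on $\mathcal C_S$ remains in $\mathcal C_S$ for $e^{cn}$ iterations with probability at least $1-e^{-cn}$.*

The $\binom qK$ sets $\mathcal C_S$ are disjoint, so the worst-case mixing time is exponential in $n$. They are defined through $\Sigma$ alone, and rotating or relabeling the factors does not connect them.

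## IV. Illustrations

### IV.1. Two outcomes and one factor

Take $q=2$, $K=1$ and an intercept. Record both outcomes on one region and only the first on the rest. Let $\Omega$ now denote the covariance matrix of the two realized surfaces over the complete region, and suppose $\Omega_{12}\ne0$.

In the gap, the limiting factor reproduces the first outcome exactly. The second is then imputed as an affine function of the first, with slope $\Lambda_2/\Lambda_1$. As $\tau_2\to0$, the value $J^*$ stays bounded, which forces $r_2^*\to0$. On the complete region the factor thus follows the second outcome, and the first is regressed on it. The imputation slope tends to

$$\Omega_{22}/\Omega_{12},$$

whereas the regression slope is $\Omega_{12}/\Omega_{11}$. The weaker the realized association, the more the model borrows. If the two processes are independent, then $\Omega_{12}$ is a centered Gaussian variable given the second process, and its reciprocal has tails of order $1/r$.

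### IV.2. The experiments of Zhang and Banerjee

Their second simulation has ten outcomes, fifty true factors and fits with $K=1,\dots,10$. Predictive coverage is $0.95$ for every $K$. Latent coverage is $0.28$, $0.39$, $0.49$ and $0.58$ for $K=1,\dots,4$, and reaches $0.95$ only at $K=10$. Theorem III.2 accounts qualitatively for this contrast. The steps of about one tenth are consistent with each added factor capturing one outcome, as in the sets $\mathcal C_S$. This is only an interpretation, since their nearest-neighbor factors, flat prior on $\beta$ and nonspatial covariates lie outside the conditions verified here.

Their vegetation analysis held out scattered values, together with one square in which all outcomes were removed. Neither creates the configuration of Theorem III.3. Testing for it requires removing some outcomes from a block while keeping the others.

## V. Summary and Discussion

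With dense data, a spatial prior separates signal from noise but ceases to restrain the size of the factors. A model with too few factors then performs an errors-in-variables fit to a single realized map and extrapolates that fit into the gaps. The posterior can concentrate on loadings that are nearly singular on the recorded outcomes, and this makes the imputation risk diverge. A practical diagnostic is the smallest singular value of the projection $U\to\mathbb R^P$ for each recorded set with $|P|\ge K$.

The results have several limits. They assume Gaussian errors, diagonal $\Sigma$, proper priors and regional misalignment. When outcomes are missing at scattered sites, smooth factors cannot attain the site-by-site optimum, and a different argument is needed. We have not verified (P) for nearest-neighbor processes with a fixed number of neighbors. Theorem III.3 concerns a heavy tail and does not say that the error diverges for a typical realization. We do not estimate its constant or claim that its exponent is sharp. Gaps that record fewer than $K$ outcomes also remain to be studied, since the prior continues to influence imputation there.

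## Appendix: Technical details and proofs

### S.1. Two likelihood inequalities

Put $\delta_n=n^{-1/2}\log n$. Let $\ell_n$ and $L_n$ be $\ell$ and $L$ with $\mu$ replaced by the empirical distribution of the sites. Let $\mathcal R(m,\Sigma)$ be the likelihood ratio of $(m,\Sigma)$ to $(m_0,\Sigma_0)$. Expanding the squares gives

$$-2\log\mathcal R(m,\Sigma)=n\ell_n(m,\Sigma)+\sum_i\Big(\frac{\tau_i^2}{\sigma_i^2}-1\Big)W_i+2\sum_i\frac{\langle m_{0i}-m_i,\epsilon_i\rangle}{\sigma_i^2}.\tag{S.1}$$

Here $W_i=\sum_l(\epsilon_{li}^2/\tau_i^2-1)$, and both this sum and the inner product run over the sites that record outcome $i$. The next two lemmas are conditional on the sites and on $m_0$, and hold for $n\ge n_0(p,q)$.

**Lemma S.1.** *Let $\Pi'$ be a finite measure on $(\beta,\Lambda,F,\Sigma)$, of total mass $|\Pi'|$, that does not depend on the errors. With probability at least $1-2n^{-2}$,*
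$$\int\exp\Big[\frac n2\{(1-\delta_n)L_n(\theta^+)+G_n\}\Big]\,\mathcal R(m,\Sigma)\,d\Pi'\le e^{2n\delta_n}|\Pi'|.$$

*Proof.* We first show that
$$E\big\{\mathcal R(m,\Sigma)/\mathcal R(m_{\theta^+},\Sigma^+)\big\}\le e^{-nG_n/2}.\tag{S.2}$$
The expectation factors over the recorded entries. For one entry, write $e=m_0-m_{\theta^+}$ and $u=m-m_{\theta^+}$, and let $Z$ be standard normal. If $\sigma\ge\tau$, the factor is
$$E\exp\frac{2u(e+\tau Z)-u^2}{2\sigma^2}=\exp\Big\{\frac{ue}{\sigma^2}-\frac{u^2(\sigma^2-\tau^2)}{2\sigma^4}\Big\}.$$
If $\sigma<\tau$, we view the same integral as an expectation under $N(m,\sigma^2)$ and obtain
$$E\exp\frac{2e(u+\sigma Z)-e^2}{2\tau^2}=\exp\Big\{\frac{ue}{\tau^2}-\frac{e^2(\tau^2-\sigma^2)}{2\tau^4}\Big\}\le\exp\frac{ue}{\tau^2}.$$
At a site in $D_P$ we have $u_P\in U_P$, so the definition of $m_{\theta^+}$ gives $\sum_{i\in P}u_ie_i/(\sigma_i^+)^2=0$. This proves (S.2). By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-2}$,
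$$\int e^{nG_n/2}\,\frac{\mathcal R(m,\Sigma)}{\mathcal R(m_{\theta^+},\Sigma^+)}\,d\Pi'\le n^2|\Pi'|.\tag{S.3}$$

On each region, $(m_0-m_{\theta^+})_i$ is a linear combination of the coordinates of $x$ and $m_0$. It therefore lies in a space of dimension at most $2^q(p+q)$ that does not depend on $\theta$. Let $\chi^2$ be the sum over $i$ of the squared lengths of the projections of $\epsilon_i/\tau_i$ onto these spaces. Chi-squared tail bounds give $\chi\le\log n$ and $\sum_i|W_i|\le n\delta_n$ with probability at least $1-n^{-2}$.

Since $\sigma_i^+\ge\tau_i$, equation (S.1) and the Cauchy–Schwarz inequality then give, for all $\theta$,
$$-2\log\mathcal R(m_{\theta^+},\Sigma^+)\ge nL_n-n\delta_n-2\sqrt{nL_n}\,\log n\ge n\{(1-\delta_n)L_n-2\delta_n\},$$
where $L_n=L_n(\theta^+)$. Substitute this in (S.3) and use $n^2\le e^{n\delta_n}$. ∎

**Lemma S.2.** *Let $\mathcal B$ be a set, not depending on the errors, on which $\Sigma\ge\Sigma_0$ and $\ell_n(m,\Sigma)\le b$. With probability at least $1-2n^{-2}$,*
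$$\int_{\mathcal B}\mathcal R\,d\Pi\ge\Pi(\mathcal B)\exp\Big[-\frac n2\{(1+\delta_n)b+2\delta_n\}\Big].$$

*Proof.* Apply Jensen's inequality under $\Pi(\cdot\mid\mathcal B)$ and average (S.1). The second term is at most $\sum_i|W_i|\le n\delta_n$. The averaged third term is twice a centered Gaussian variable of variance at most $nb$. It is therefore at most $2\sqrt{nb}\log n\le n\delta_n(1+b)$. Each bound fails with probability at most $n^{-2}$. ∎

Fix $m\in\mathcal M_K$, $\Sigma\ge\Sigma_0$, a neighborhood $\mathcal V$ of $\Sigma$ and $\delta>0$. Approximate the factors of $m$ in $L^2(\mu)$ by continuous functions. The law of large numbers and (P) then provide a set $\mathcal B$ of prior mass $e^{-o(n)}$, with nuggets in $\mathcal V$, to which Lemma S.2 applies with $b=\ell(m,\Sigma)+\delta$. By the Borel–Cantelli lemma, almost surely,

$$\liminf_n\frac1n\log\int_{\mathcal V}\mathcal R\,d\Pi\ge-\tfrac12\ell(m,\Sigma).\tag{S.4}$$

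### S.2. Proofs of Theorems III.1 and III.2

On $D_P$ we can write $(m_0-m_\theta)_P=B_Pz$, where
$$z=(x^\top,m_{0,P}^\top)^\top,\qquad B_P=(I-T_P)[-\beta_P^\top,\ I],$$
and $T_P$ is the $\Sigma_P^{-1}$-orthogonal projection onto $U_P$. Hence

$$L(\theta)=\sum_i\pi_i\Big(\log\frac{\sigma_i^2}{\tau_i^2}+\frac{\tau_i^2}{\sigma_i^2}-1\Big)+\sum_P\operatorname{tr}(Q_P\Gamma_P),\qquad Q_P=B_P^\top\Sigma_P^{-1}B_P.\tag{S.5}$$

All summands are nonnegative.

*Proof of Theorem III.1.* Almost surely, the empirical Gram matrix converges to $\Gamma_P$ and vanishes on its kernel. It therefore lies between $(1-o(1))\Gamma_P$ and $(1+o(1))\Gamma_P$. By (S.5), $L_n=(1+o(1))L$ uniformly in $\theta$.

Lemma S.1 now bounds the integral of $\mathcal R$ over the set in the theorem by $\exp\{-\frac n2(J^*+\delta-o(1))\}$. By (S.4), the total integral is at least $\exp\{-\frac n2(J^*+o(1))\}$. ∎

*Proof of Theorem III.2.* (a) Let $\xi$ collect the $\tau_i^2$ and the entries of the $\Gamma_P$ that involve $m_0$. By (S.5), the function $A_\theta(\xi)=L(\theta)+\sum_i\pi_i\log\tau_i^2$ is affine in $\xi$. Its infimum $V(\xi)$ is finite and concave on the open convex set where all $\Gamma_P$ are positive definite and all $\tau_i^2>0$. Thus $V$ is differentiable almost everywhere.

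At a point of differentiability, let $\theta_k$ be a minimizing sequence. For every direction $h$ and small $t>0$,
$$\liminf_k\langle\nabla A_{\theta_k},h\rangle\ge\{V(\xi+th)-V(\xi)\}/t.$$
Letting $t\to0$ and using both $h$ and $-h$ gives $\nabla A_{\theta_k}\to\nabla V(\xi)$. This gradient determines the numbers $\pi_i/\sigma_i^2$ and the rows of $Q_P$ belonging to $m_{0,P}$, and those rows equal $\Sigma_P^{-1}B_P$. The nuggets stay in a compact subset of $(0,\infty)$ because $L(\theta_k)$ is bounded. So $\Sigma_k$ converges, and $m_{\theta_k}$ converges uniformly, to limits $\Sigma^*$ and $m^*$ that do not depend on the sequence. Since $\ell(m_{\theta_k},\Sigma_k)-J(m_{\theta_k})\to0$, we have $\sigma_i^{*2}=\tau_i^2+r_i^*$.

If $J(m_k)\to J^*$, form $\theta_k$ from the coefficients of $m_k$ and the nuggets $\tau_i^2+r_i(m_k)$. By Pythagoras' theorem, $J(m_k)$ equals $L(\theta_k)$ plus the weighted squared distance from $m_k$ to $m_{\theta_k}$. Hence $\theta_k$ is minimizing and $m_k\to m^*$.

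(b) By Theorem III.1, we have $L(\theta^+)\le J^*+\delta$ and $G_n\le\delta$ outside a set of exponentially small posterior mass. For small $\delta$, the proof of (a) makes $(m_{\theta^+},\Sigma^+)$ uniformly close to $(m^*,\Sigma^*)$. If $r_i^*>0$, then $\sigma_i=\sigma_i^+$, and the coefficient of outcome $i$ in $G_n$ is bounded below. This proves (b).

(c) With complete data the infimum is attained, as one sees by taking a convergent subsequence of the subspaces in (a). Suppose that $r_i^*=0$. The Gram matrix is positive definite, so row $i$ of $I-T_P$ vanishes. By self-adjointness, the $i$th coordinate vector belongs to $U$.

The other outcomes then receive a fit with $K-1$ factors. This fit is optimal for those $q-1$ outcomes, because any such fit can be combined with an exact fit of outcome $i$. Apply (a) to the smaller problem; its proof also covers zero factors. Generically, some residual $m_{0j}-m_j^*$ is then a nontrivial linear combination of $x$ and $m_{0,-i}$ whose coefficients depend only on the smaller problem.

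Adding a multiple of $m_i^*=m_{0i}$ to $m_j^*$ stays within $\mathcal M_K$. Optimality therefore gives $\int(m_{0j}-m_j^*)m_{0i}\,d\mu=0$. This is a nontrivial linear equation in the Gram entries involving $m_{0i}$, so by Fubini's theorem it holds only on a null set.

For coverage, let the level be $1-\alpha$. Suppose that the interval at $s_l$ covers $m_{0i}(s_l)$ and that $|m_{0i}-m_i^*|(s_l)>\eta$. Then $|m_i-m_i^*|(s_l)>\eta$ has posterior probability at least $\alpha/2$. The average of these probabilities over all sites is at most
$$\varepsilon^2/\eta^2+\Pi(\|m-m^*\|_{n,i}>\varepsilon\mid y).$$
By (b), the fraction of such sites tends to zero. Now let $\eta\to0$. ∎

**Remark S.3.** *For a Matérn LMC of rank $q$, the Gram entries involving $m_0$ have a joint density. Moreover, almost surely, no linear combination of $x$ and $m_0$ with a nonzero coefficient on $m_0$ vanishes on a set of positive measure.*

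*Proof.* The map from a surface to its Gram entries has a surjective derivative wherever the $\Gamma_P$ are positive definite. The Karhunen–Loève functions span a dense subspace. So this remains true at some point $\bar m$ of a finite span of them, with directions restricted to that span.

Condition on all the other Karhunen–Loève coefficients. The resulting polynomial map has full rank at $t\bar m$ for large $t$: after the quadratic rows are divided by $t$, its derivative converges to the one just considered. It therefore has full rank almost everywhere, which gives a density.

For the second claim, draw $p+q$ independent sites. The values of $m_0$ there have a joint density, so its $q$ columns are almost surely independent modulo the columns of $x$. By Fubini's theorem, this excludes a zero set of positive measure. ∎

### S.3. Proof of Theorem III.3

We construct a reference surface at which the optimal loadings are singular on the gap. We then show that the optimum passes through this singularity in a Lipschitz manner, and that the posterior follows it.

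Translating $\beta$, we may assume $\beta_0=0$. Let $D_+$ be the complete region and $U_0$ the row space of $\Lambda_0$. Among the recorded sets with at least $K$ elements, let $P$ have the smallest size. Then $|P|<K_0$.

We use the following standard facts about a centered Gaussian process $\omega$ with Cameron–Martin space $\mathbb H$ (Bogachev, 1998).

- Its support is the closure of $\mathbb H$.
- For nonzero $h\in\mathbb H$, we can write $\omega=\omega^\perp+Zh$, where $Z$ is a nondegenerate normal variable independent of $\omega^\perp$.
- $\Pr(\|\omega-h\|_\infty\le\varepsilon)\ge e^{-\|h\|_{\mathbb H}^2/2}\Pr(\|\omega\|_\infty\le\varepsilon)$.

**The reference surface.** By general position, there is $\lambda_1\in U_0$ that vanishes on $P$ and has no zero entry outside $P$. Choose $v,\lambda_2,\dots,\lambda_K\in U_0$ such that:

1. $v_P,(\lambda_2)_P,\dots,(\lambda_K)_P$ are linearly independent;
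2. $U_*=\operatorname{span}(\lambda_1,\dots,\lambda_K)$ satisfies $\dim(U_*)_{P'}=\min(K,|P'|)$ for every recorded set $P'\ne P$.

Each requirement holds off the zero set of a nonzero polynomial, so all can be met at once. Indeed, $U_0$ projects onto any $K_0$ or fewer coordinates, which settles the first requirement and the case $|P'|<K$. If $|P'|\ge K$, then $P'$ contains an index outside $P$, where $\lambda_1$ is nonzero.

Choose a basis $b_1,\dots,b_q$ of $\mathbb R^q$ with $b_1=v$, $b_k=\lambda_k$ for $2\le k\le K$, and $b_q=\lambda_1$, such that $b_{|P|+1},\dots,b_q$ span $\{z:z_P=0\}$. Let $\zeta_1,\dots,\zeta_q$ be the dual coordinates. The first $|P|$ of them depend only on $z_P$. Set

$$C_0=5\sqrt{q+2}\,\max_i\tau_i,\qquad C_1=(2C_0+1)\max_{k\le K}\|\zeta_k\|,\qquad H=KC_1+1.$$

Take bounded functions $g_1,\dots,g_K$ supported on $D_+$ and $g_1',\dots,g_K'$ supported on $D_P$, orthonormal in $L^2(\mu)$ and orthogonal to $x$. Define

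$$\omega_*=\sum_{k=1}^K\lambda_kg_k+Hvg_1'+\sum_{k=2}^K\lambda_kg_k'.$$

**Local coordinates.** Let $\mathcal I=\{1\}\cup\{K+1,\dots,q-1\}$. Consider subspaces $U$ spanned by

$$u_1=b_q+t\tilde v+\sum_{|P|<i<q}a_{1i}b_i,\qquad u_k=b_k+\sum_{i\in\mathcal I}a_{ki}b_i\quad(2\le k\le K),\tag{S.6}$$

where $\tilde v=b_1+\sum_{K<i\le|P|}a_{1i}b_i$. The criterion $L$ depends on the rows of $\beta$ only modulo $U$, so we represent them in $\operatorname{span}\{b_i:i\in\mathcal I\}$. Write $\vartheta=(t,(a_{ki}),\beta,\Sigma-\Sigma_0)$.

Let $\Gamma$ collect the masses of the regions and their Gram matrices. Write $L(\theta;\Gamma)$ for (S.5), $\Gamma(\omega)$ for the value belonging to a surface $\omega$, and $\Gamma_*=\Gamma(\omega_*)$.

For $t\ne0$, the space $U_P$ equals
$$V(\vartheta)=\operatorname{span}\{\tilde v_P,(u_2)_P,\dots,(u_K)_P\}.$$
Define $\tilde L(\vartheta;\Gamma)$ by using $V(\vartheta)$ in place of $U_P$, including at $t=0$. By requirements 1 and 2, every subspace involved has constant dimension near $\vartheta=0$. Hence $\tilde L$ is smooth near $(0,\Gamma_*)$, and $\tilde L(0;\Gamma_*)=0$.

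**Lemma S.4.** *There are an arbitrarily small ball $\mathcal N$ about $0$, a neighborhood $\mathcal G$ of $\Gamma_*$, constants $c>0$ and $\ell_0\in(0,1]$, and a smooth map $\vartheta^*:\mathcal G\to\mathcal N$ with the following properties. For $\Gamma\in\mathcal G$, put $L^*=\tilde L(\vartheta^*(\Gamma);\Gamma)$. Then:*

*(i) $L^*\le\ell_0/2$, and $\tilde L(\vartheta;\Gamma)\ge L^*+c|\vartheta-\vartheta^*(\Gamma)|^2$ on $\mathcal N$.*

*(ii) Every $\theta$ with $L(\theta;\Gamma)\le\ell_0$ has the form (S.6), with $\vartheta\in\mathcal N$ and $t\ne0$.*

*Proof.* Let $\beta_j$ denote the rows of $\beta$. By the orthogonality built into $\omega_*$, near zero $\tilde L(\vartheta;\Gamma_*)$ is at least a constant times
$$|\Sigma-\Sigma_0|^2+\sum_k\operatorname{dist}^2(\lambda_k,U)+\sum_j\operatorname{dist}^2(\beta_j,U)+\operatorname{dist}^2(v_P,V(\vartheta)).$$
The vectors $\lambda_k-u_k$ and $\beta_j$ lie in $\operatorname{span}\{b_i:i\in\mathcal I\}$, which is uniformly transversal to $U$. So the middle terms control $t$, $\beta$ and all the $a_{ki}$ except those occurring in $\tilde v$. The last term controls the remaining ones, since $\operatorname{span}\{(b_i)_P:K<i\le|P|\}$ is uniformly transversal to $V(\vartheta)$.

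Thus the Hessian at $(0,\Gamma_*)$ is positive definite. The implicit function theorem and local strong convexity give $\vartheta^*$ and the quadratic bound in (i).

For (ii), it suffices to consider sequences with $\Gamma_j\to\Gamma_*$ and $L(\theta_j;\Gamma_j)\to0$. First, $\Sigma_j\to\Sigma_0$. Take the regression coefficients to have rows orthogonal to $U_j$. The term from $D_+$ shows that they are bounded. Along any subsequence on which they and $U_j$ converge, the same term forces the limits to be $0$ and $U_*$.

The term from $D_P$ then shows that every limit of $(U_j)_P$ contains $V(0)$. Hence $(U_j)_P$ eventually has dimension $K$, and it converges to $V(0)$.

Since $U_j\to U_*$, it has a unique basis with $u_k-\lambda_k\in\operatorname{span}\{b_i:i\in\mathcal I\}$, and these differences tend to zero. The vector $(u_1)_P$ is nonzero because $\dim(U_j)_P=K$. Every limit of its direction lies in $V(0)$ and has $\zeta_2=\dots=\zeta_K=0$, so it is parallel to $v_P$. This gives (S.6) with $t\ne0$ and $\vartheta\to0$.

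Finally, shrink $\mathcal G$ so that $L^*\le\ell_0/2$. ∎

We take $\mathcal N$ small enough that $|a_{ki}|\le1$ and $\sigma_i^2\le2\tau_i^2$ on it. Let $t^*(\omega)$ be the $t$-coordinate of $\vartheta^*(\Gamma(\omega))$. Fix an $L^2(\mu)$ ball $\mathcal O$ about $\omega_*$, of radius at most $1/2$, on which $t^*$ is Lipschitz and $\Gamma(\omega)$ stays a positive distance from the complement of $\mathcal G$.

For part (b), fix $\alpha<\alpha_0$ with $\gamma<\alpha/(2\alpha+2\nu+d)$. For part (a), any $\alpha\in(0,\min(\nu_0,1/2))$ will do. The paths of $\omega_0$ are almost surely in the Hölder space $C^\alpha$.

**Lemma S.5.** *There are $M,c,\eta_0>0$ such that, for $0<\eta\le\eta_0$, the event*
$$\mathcal A_\eta=\{\omega_0\in\mathcal O,\ \ \|\omega_0\|_{C^\alpha}\le M,\ \ \eta\le t^*(\omega_0)\le2\eta\}$$
*has probability at least $c\eta$.*

*Proof.* Let $h_0=vg_1$. For small $\xi$, the surface $\omega_*+\xi h_0$ has $\tilde L=0$ at the point with $t=\xi$ and all other coordinates zero. Hence $t^*(\omega_*+\xi h_0)=\xi$.

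The Cameron–Martin space of $\omega_0$ contains all smooth $U_0$-valued functions. It is therefore dense in the $U_0$-valued functions in $L^2(\mu)$, and $\omega_*$ lies in the support. Fix a small $\xi_0>0$, a smooth $U_0$-valued $h$ close to $h_0$, and a small ball $\mathcal O'$ about $\omega_*$. We can arrange that, for $\omega\in\mathcal O'$, the segment $\{\omega+\xi h:|\xi|\le\xi_0\}$ lies in $\mathcal O$ and
$$t^*(\omega-\xi_0h)<0,\qquad t^*(\omega+\xi_0h)>\xi_0/2.$$

For large $M'$, the set $\mathcal O''=\mathcal O'\cap\{\|\omega\|_{C^\alpha}\le M'\}$ has positive probability. Write $\omega_0=\omega^\perp+Zh$. There is then a number $z_1$ with $\Pr(\omega^\perp+z_1h\in\mathcal O'')>0$.

For each such $\omega^\perp$, the map $z\mapsto t^*(\omega^\perp+zh)$ is uniformly Lipschitz on $[z_1-\xi_0,z_1+\xi_0]$ and passes from below $0$ to above $\xi_0/2$. If $\eta\le\xi_0/4$, it takes values in $[\eta,2\eta]$ on a set of length at least $c\eta$. The density of $Z$ is bounded below on this interval. Take $M=M'+\xi_0\|h\|_{C^\alpha}$. ∎

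From now on we condition on a surface $\omega_0$ in $\mathcal A_\eta$. In part (a), $\eta$ and $\omega_0$ are fixed. In part (b), all estimates are uniform over $n^{-\gamma}\le\eta\le\eta_0$ and over $\mathcal A_\eta$. Since $\gamma<1/4$, we have $\delta_n=o(\eta^2)$ in both cases. By Hoeffding's inequality, the empirical version $\Gamma_n$ of $\Gamma$ satisfies $|\Gamma_n-\Gamma|\le\delta_n$ with probability tending to one.

**Lemma S.6.** *With probability tending to one,*
$$\int\mathcal R\,d\Pi\ge\exp\Big[-\frac n2\{L^*+o(\eta^2)\}\Big].$$

*Proof.* Since $t^*\ne0$, the point $\vartheta^*$ defines a parameter $\theta^*$ of the model, and by Lemma S.4 it minimizes $L$ globally. Optimality in $\Sigma$ gives $\Sigma^*\ge\Sigma_0$. In part (a), the claim follows from (S.4).

In part (b), let $\Lambda^*$ have the rows (S.6) and put $z=(x^\top,\omega_0^\top)^\top$. Then $m_{\theta^*}=\beta^{*\top}x+\Lambda^{*\top}f^*$, where $f^*=M_{P'}z$ on each region $D_{P'}$. The matrices $M_{P'}$ have norm at most $C/\eta$. The rows of $\Lambda^{*\top}M_{P'}$ indexed by $P'$ have norm at most $C$, because they define a projection.

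Put $\varepsilon=n^{-\gamma}/\log n$ and $w=\varepsilon^{1/\alpha}$. For each region, set $z$ to zero outside it and within distance $w$ of its boundary. Convolve with a smooth mollifier of radius $w$, and call the result $z_{P'}^w$. This function is supported in $D_{P'}$.

At distance more than $2w$ from the boundary, $z_{P'}^w$ differs from $z$ by $O(w^\alpha)$, and its derivatives of order $j\ge1$ are $O(w^{\alpha-j})$. On the remaining layer, of volume $O(w)$, the corresponding bounds are $O(1)$ and $O(w^{-j})$. Since $\alpha\le1/2$, the $L^2$ norms are $O(w^\alpha)$ and $O(w^{\alpha-j})$.

Let $g=\sum_{P'}M_{P'}z_{P'}^w$ and $\bar\nu=\nu+d/2>1$. Interpolation between integer orders gives
$$\|g\|_{H^{\bar\nu}(\mathbb R^d)}\le C\eta^{-1}w^{\alpha-\bar\nu}.$$
The recorded entries of $\Lambda^{*\top}(g-f^*)$ are bounded and have mean square $O(\varepsilon^2)$. Their empirical mean square is thus $O(\varepsilon^2+\delta_n)$ with probability tending to one.

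Let $\mathcal B$ be the set on which $\|f-g\|_\infty\le\varepsilon$, the parameter $(\beta,\Lambda,\Sigma)$ is within $n^{-2}$ of $(\beta^*,\Lambda^*,\Sigma^*)$, and $\Sigma\ge\Sigma^*$. Pythagoras' theorem at each site shows that, on $\mathcal B$,
$$\ell_n\le L_n(\theta^*)+C(\varepsilon^2+\delta_n)=L^*+o(\eta^2).$$

Restrict the decay parameters to a compact set of positive prior mass. On it, the Matérn Cameron–Martin norms are bounded by a constant times the $H^{\bar\nu}$ norm. Also,
$$-\log\Pr(\|f\|_\infty\le\varepsilon)\le C\varepsilon^{-d/\nu}$$
by van der Vaart and van Zanten (2011, Lemma 3). This is uniform on the compact set by Anderson's inequality, since the spectral densities are comparable. Therefore
$$-\log\Pi(\mathcal B)\le C\big(\eta^{-2}\varepsilon^{2-2\bar\nu/\alpha}+\varepsilon^{-d/\nu}+\log n\big)=o(n\eta^2).$$
The last step uses $\gamma(2+2\bar\nu/\alpha)<1$, and also $\gamma(2+d/\nu)<1$, which follows because $\alpha\le\nu$. Now apply Lemma S.2. ∎

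*Proof of Theorem III.3.* Let $\mathcal T$ be the set of $\theta$ of the form (S.6) with $\vartheta\in\mathcal N$ and $|\vartheta-\vartheta^*|\le\eta/2$. Apply Lemma S.4(i) at $\Gamma$ and Lemma S.4(ii) at $\Gamma_n$. Outside $\mathcal T$, they give
$$L_n(\theta)\ge L^*+c\eta^2-C\delta_n.$$
Let $d\Pi'=(1+\|m\|_n)\,d\Pi$, which has polynomial mass by (P). Lemmas S.1 and S.6 show that, with probability tending to one,
$$E\big[(1+\|m\|_n)\,1\{\theta^+\notin\mathcal T\}\mid y\big]=o(1).\tag{S.7}$$

We also need a crude bound on the fit to the recorded data. Let $N\le nq$ be the number of recorded entries and let $Q=\sum\{y_i(s_l)-m_i(s_l)\}^2/\sigma_i^2$, summed over them. Then
$$\mathcal R(m,\Sigma)=2^{N/2}e^{-Q/4}\,\mathcal R(m,2\Sigma).$$
If $Q>4(q+2)n$, the prefactor is at most $e^{-2n}$. Apply Lemma S.1 to the image of $\Pi'$ under $\Sigma\mapsto2\Sigma$, and use Lemma S.6 with $L^*\le1/2$. This gives
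$$E\big[(1+\|m\|_n)\,1\{Q>4(q+2)n\}\mid y\big]=o(1).\tag{S.8}$$

Call a posterior draw *good* if it lies in neither exceptional set. A good draw has $t\in[\eta/2,5\eta/2]$ and $\sigma_i^2\le2\tau_i^2$. With probability tending to one, $\sum\epsilon_{li}^2\le2nq\max_i\tau_i^2$. The triangle inequality then shows that a good draw satisfies $\sum_i\|m-m_0\|_{n,i}^2\le C_0^2$.

Let $\hat g$ be the residual of $g_1'$ after least squares regression on $x$ over the sites in $D_P$, and define
$$\Phi(m)=\frac1n\sum_{s_l\in D_P}\hat g(s_l)\,m(s_l).$$
The regression term cancels, so $\Phi(m)\in U$ for every draw. With probability tending to one, $\|\hat g\|_n\le2$ and $|\Phi(m_0)-Hv|\le1$. A good draw therefore has $|\Phi(m)_P-Hv_P|\le2C_0+1$.

Writing $\zeta_k$ for $\zeta_k(\Phi(m))$, we obtain $\zeta_1\ge H-C_1$ and $|\zeta_k|\le C_1$ for $2\le k\le K$. By (S.6), membership in $U$ gives
$$t\,\zeta_q=\zeta_1-\sum_{k=2}^Ka_{k1}\zeta_k\ge H-KC_1=1.$$
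Thus $\zeta_q\ge2/(5\eta)$ for every good draw.

The map $\Phi$ is linear and $|\Phi(m)|\le2\|m\|_n$. So (S.7) and (S.8) give
$$\zeta_q(\Phi(\hat m))\ge1/(3\eta),\qquad|\Phi(\hat m)_P|\le C.$$
Hence the coordinates of $\Phi(\hat m-m_0)$ outside $P$ have norm at least $c/\eta-C$. By the Cauchy–Schwarz inequality, this norm is at most $2\mathcal E_n$. After decreasing $\eta_0$, we conclude that $\mathcal E_n>c'/\eta$ with conditional probability tending to one.

Integrating over $\mathcal A_\eta$ and using Lemma S.5 gives
$$\Pr(\mathcal E_n>c'/\eta)\ge c\eta\{1-o(1)\}.$$
In part (a), this holds for each fixed $\eta$ by dominated convergence. Put $r=c'/\eta$, and cover smaller $r$ by monotonicity. Fatou's lemma applied to $\int\Pr(\mathcal E_n>r)\,dr$ then gives $E(\mathcal E_n)\to\infty$.

In part (b), the bound is uniform. Using a slightly larger admissible $\gamma$ absorbs $c'$ and covers all $r\le n^\gamma$. Taking $r=n^\gamma$ in $E(\mathcal E_n^2)\ge r^2\Pr(\mathcal E_n>r)$ completes the proof. ∎

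### S.4. Proof of Theorem III.4

Measure outcome $i$ in units of $\tau_i$, so that $\Sigma_0=I$. Put
$$T=\sqrt A,\qquad b=(q-K)\log(1+\kappa A),\qquad \mathcal D_S=\{\sigma_i^2\le4T\text{ for }i\in S\}.$$

**A barrier in the posterior.** Fit the outcomes in $S$ exactly, and fit the others by regression on $x$. With $\sigma_i^2=1+r_i$, this gives an interior point of $\mathcal D_S$ at which $\ell\le b$.

For every $m\in\mathcal M_K$, any $K+1$ of the errors $r_i(m)$ sum to at least $A$. To see this, take a unit vector $u$ supported on those outcomes and orthogonal to $U$. Then $u^\top(m_0-m)=u^\top(m_0-\beta^\top x)$ has mean square at least $u^\top\Omega u\ge A$, and the Cauchy–Schwarz inequality applies.

Each summand of (III.1) is at least each of
$$\log(1+r_i),\qquad r_i/\sigma_i^2,\qquad\log\sigma_i^2-1.$$
Let $\Sigma\in\mathcal D_S\setminus\mathcal C_S$. If $\sum_{i\in S}r_i>A/2$, then $\ell\ge A/(8T)$. Otherwise $r_j\ge A/2$ for all $j\notin S$. If some such $j$ has $\sigma_j^2\le4T$, then again $\ell\ge A/(8T)$. In the remaining case some $i\in S$ has $\sigma_i^2\ge T$, and
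$$\ell\ge\log T-1+(q-K)\log(1+A/2)\ge b+\tfrac12\log A-1-q\log(2\kappa).$$
For $A\ge A_0(q,\kappa)$, all these bounds exceed $b+3$.

Since $T>1$, the map $\Sigma\mapsto\Sigma^+$ preserves $\mathcal D_S\setminus\mathcal C_S$. Lemma S.1, the relation $L_n=(1+o(1))L$ and (S.4) now give, almost surely for large $n$,
$$\Pi(\mathcal D_S\setminus\mathcal C_S\mid y)\le e^{-n}\,\Pi(\mathcal D_S\mid y).\tag{S.9}$$

**The sampler rarely jumps the barrier.** Let $X$ be inverse-gamma with shape $a_n=a+n/2$ and any scale. We claim that, for an absolute constant $c>0$,
$$\Pr(X<T)\Pr(X>4T)\le e^{-cn}\Pr(X\le4T).\tag{S.10}$$
In terms of a $\mathrm{Gamma}(a_n,1)$ variable $Y$ and some $z>0$, this reads
$$\Pr(Y>4z)\Pr(Y<z)\le e^{-cn}\Pr(Y\ge z).$$
If $z\le2a_n/3$, it follows from the Chernoff bound for $\Pr(Y<z)$. Otherwise, a change of variables gives
$$\Pr(Y>4z)\le4^{a_n}e^{-3z}\Pr(Y>z)\le(4e^{-2})^{a_n}\Pr(Y>z).$$

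In the stationary chain, two successive values $\Sigma$ and $\Sigma'$ are independent and identically distributed given the intervening draw of $F$. Their coordinates are then independent inverse-gamma variables. Apply (S.10) to each $i\in S$ and average over $F$ to get
$$\Pr(\Sigma\in\mathcal C_S,\ \Sigma'\notin\mathcal D_S)\le Ke^{-cn}\,\Pi(\mathcal D_S\mid y).$$

Together with (S.9), this bounds the stationary probability of a step out of $\mathcal C_S$ by $2(e^{-n}+Ke^{-cn})\,\Pi(\mathcal C_S\mid y)$. We finish with the usual bottleneck argument (Levin and Peres, 2017, Chapter 7). By a union bound over the steps of the stationary chain, the chain conditioned to start in $\mathcal C_S$ leaves within $k$ iterations with probability at most $2k(e^{-n}+Ke^{-cn})$. Decreasing $c$ gives the theorem. ∎
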